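# DUALITY IN SEMI-INFINITE PROGRAMS OVER ADDITIVE GROUPS

Claude

*Autonomous unpublished manuscript*

## Foreword

The extended dual theorem of Charnes, Cooper and Kortanek [1] certifies the value of a program with infinitely many linear constraints by means of finitely many of them. This paper carries that theorem from $R^n$ to programs whose variables are confined to an arbitrary additive subgroup of $R^n$. For compact data satisfying a condition of Slater type, we obtain an attained dual with a sharp bound on its support. For arbitrary data the theorem persists if limits of constraints are admitted, and the number needed is bounded in terms of $n$ alone. The less elementary results that we quote are stated in the appendix.

## Introduction

Building on Haar [2], the authors of [1] asserted equality of values and dual attainment for programs with a compact set of coefficients. Duffin and Karlovitz [3] showed that a further hypothesis is needed, and an interior point was required in [4]. Over $R^n$ the subject is now well understood. Duffin, Jeroslow and Karlovitz [5] characterized the systems for which the theorem holds with every objective. Borwein [6] derived finite reductions from Helly's theorem. Exact descriptions for irregular systems were given by Blair [7], Kortanek [8], and Basu, Martin and Ryan [9].

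Less is known when the domain is not convex. For finite systems over $Z^k\times R^d$, the theorems of Doignon [10] and Hoffman [11] bound the number of constraints that matter. Baes, Oertel and Weismantel [12] introduced the form of dual used below, for finitely many convex constraints under a mixed-integer Slater condition; their attained version has a boundedness assumption. Basu et al. [13] gave optimality certificates, of size at most the Helly number of the domain, for convex problems having a minimizer. The subadditive duals of [14] and [15] cover unbounded conic programs, but their variables are functions rather than finite lists of multipliers.

Groups that are not closed occur as soon as variables must be rational or dyadic, or integer variables enter through irrational coefficients. De Loera, La Haye, Oliveros and Roldán-Pensado [16] bounded the Helly numbers of such groups in special cases and raised the question of their finiteness in general. We know of no earlier bound that depends on the dimension alone.

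Let $G$ be a subgroup spanning $R^n$, with closure $Z^k\times R^d$ in suitable coordinates. We obtain the following.

1. Suppose the coefficient set is compact and satisfies condition (F) below, which fails for at most countably many uniform shifts of the right-hand side. Then every finite optimal value over $G$ is attained by a dual solution using at most $2^k(d+1)-1$ constraints. This number is sharp for every $G$. No boundedness, rationality or primal attainment is assumed (Theorem 3).
2. With no hypothesis on the system, every finite optimal value is the value of a program with fewer than $(C\log^3 2n)^n$ *limit constraints*, where $C$ is absolute (Theorems 1 and 4). In the course of this we answer the finiteness question affirmatively.
3. The bound in 2 cannot be replaced by Doignon's $2^n$. For each $n\ge19$, some finite programs over a finitely generated group need at least $2^n$ constraints, and the excess factor grows exponentially with $n$ (Theorem 2).

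For $G=R^n$, result 1 is the corrected theorem of [1], and result 2 is a variant of the known exact dualities. The advance concerns the other groups. We do not close the gap between the bounds in 2 and 3.

## Additive Groups as Solution Spaces

Let $G$ be an additive subgroup of $R^n$. After restriction to its span and a linear change of variables, its closure is
$$\Gamma=Z^k\times R^d,\qquad k+d=n .$$
We write $u=(x,y)$ accordingly. Two facts will be used repeatedly. An open set which misses $G$ also misses $\Gamma$. If an affine subspace $A$ meets $G$, then $G\cap A$ is a translate of a subgroup.

**Definition:** The *Helly number* $h(G)$ is the least $h$ such that every finite family of convex sets with no common point in $G$ has a subfamily of at most $h$ members with no common point in $G$.

Logarithms are to base 2.

**Theorem 1** (Helly Number of an Arbitrary Group)

There is an absolute constant $C$ such that $h(G)\le (C\log^3 2n)^n$ for every $n\geq1$ and every subgroup $G$ of $R^n$.

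**Proof:** Let $f(n)$ be the supremum of $h(G)$ over subgroups of $R^n$, so that $f(0)=1$. Let $\beta=C_1\log^3 2n\ge2$, with $C_1$ as in Appendix B. We prove $f(n)\le(2\beta)^n$ by induction. We may assume that $G$ spans $R^n$.

Let $K_1,\dots,K_m$, $m\ge2$, be a minimal family of convex sets with no common point in $G$. Choose $w_i\in G$ lying in every $K_j$ with $j\ne i$. Replacing $K_j$ by $\operatorname{conv}\{w_i:i\ne j\}$, we may assume that all the sets are compact.

The interiors of the $K_j$ have no common point in $G$, and hence none in $\Gamma$. By Hoffman's theorem there is a set $J$ of at most $2^k(d+1)\le2^n$ indices such that the interior of $K=\bigcap_{j\in J}K_j$ misses $\Gamma$. Every $w_i$ with $i\notin J$ lies in $K\cap G$.

We claim that, for some $r\ge1$, the set $K\cap G$ is covered by at most $\beta^r$ affine subspaces of dimension $n-r$. If $K$ has empty interior, one hyperplane suffices. Otherwise $k\ge1$, and the projection of $K$ on $R^k$ is a convex body. Its interior is the projection of the interior of $K$, and so contains no integer point. Apply Appendix B to this body and multiply the resulting subspaces by $R^d$.

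Let $A$ be one of these subspaces. By induction, at most $f(n-r)$ of the $K_j$ already have no common point in $G\cap A$. They must include $K_i$ whenever $w_i\in A$. Thus $A$ contains at most $f(n-r)$ of the points $w_i$, and
$$m\le 2^n+\beta^r f(n-r)\le 2^n+\tfrac12(2\beta)^n\le(2\beta)^n .$$
Q. E. D.

Closed subgroups have Helly number at most $2^n$. The next theorem shows that other subgroups need not.

**Theorem 2** (Excess over Doignon's Number)

Let $n\ge4$, $t=\lfloor (n-1)/3\rfloor$ and $m=2^{n-1}(9/8)^t$. There is a finitely generated subgroup $G$ of $R^n$ with $h(G)\ge m$. There is also a finite linear program over $G$, with finite value, such that every subsystem giving the same value has at least $m-1$ constraints. For $n\ge19$ we have $m>2^n$.

**Proof:** We shall construct $G$ and the vertex set $X$ of a polytope so that
$$|X|=m,\qquad G\cap\operatorname{conv}X=X. \tag{1}$$

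Let $Q\subset R^3$ be the convex hull of the nine points
$$(\pm1,0,0),\quad(0,\pm1,0),\qquad \{0,1\}^2\times\{1\},\qquad (1,1,2).$$
Its section at height 0 is a face $D$, whose integer points are its four vertices and the origin. Its section at height 2 is the point $(1,1,2)$. Its section at height 1 is the hull of the four given points at that height and the four midpoints between $(1,1,2)$ and the vertices of $D$. These midpoints bisect the sides of the unit square, so the section is that square.

It follows that all nine points are vertices, and that the origin is the only other integer point of $Q$. In particular the integer points of $Q$ lie in six pairwise disjoint faces, namely $D$ and the five vertices outside it.

The products of $t$ such faces are pairwise disjoint faces $F_\alpha$ of $Q^t\subset R^{3t}$. Together they contain all the integer points of $Q^t$, including its $9^t$ vertices. For each $\alpha$ choose an affine function
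$$\ell_\alpha(p)=\theta_{\alpha0}+\sum_{j=1}^{3t}\theta_{\alpha j}p_j ,$$
with all the numbers $\theta_{\alpha j}$ linearly independent over the rationals. Let
$$X_0=\{(v,\ell_\alpha(v)):\ v\text{ a vertex of some }F_\alpha\},$$
and let $G_0\subset R^{3t+1}$ be the group generated by $X_0$. Each point of $X_0$ is a vertex of its hull, because these points project to distinct vertices of $Q^t$.

Suppose $(p,q)\in G_0\cap\operatorname{conv}X_0$. Then $p$ is an integer point of $Q^t$, and so lies in some $F_\alpha$. Since $F_\alpha$ is a face, only points above $F_\alpha$ can enter a convex combination for $(p,q)$. Hence $q=\ell_\alpha(p)$.

Now write $(p,q)$ as a combination of $X_0$ with integer coefficients $n_v$, and compare the coefficients of the $\theta_{\alpha j}$ in the last coordinate. This gives
$$\sum_{v\in F_\alpha}n_v=1,\qquad \sum_{v\in F_\alpha}n_v\,v=p .$$
In a factor of $F_\alpha$ equal to $D$, the coordinates of every vertex have odd sum. The same therefore holds for the corresponding block of $p$, which cannot be the origin. Thus $p$ is a vertex, and $(p,q)\in X_0$.

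With $e=n-3t-1$, the group $G=G_0\times Z^e$ and the set $X=X_0\times\{0,1\}^e$ satisfy (1).

The $m$ sets $\operatorname{conv}(X\setminus\{w\})$, $w\in X$, have no common point in $G$, while any $m-1$ of them have one. So $h(G)\ge m$.

For the program, minimize a linear function which has its unique maximum over $X$ at a point $w_0$. As constraints take a finite description of $\operatorname{conv}X$ and, for each $w\in X\setminus\{w_0\}$, an inequality violated by $w$ and by no other point of $X$. The only feasible point of $G$ is $w_0$. Omitting any of the last $m-1$ inequalities lowers the value. Finally, $(9/8)^6>2$.

Q. E. D.

## The Extended Dual Theorem over a Group

Let $I$ be a nonempty index set of any cardinality, and let $S$ be the space of real vectors $[\lambda_i:i\in I]$ with finitely many nonzero entries. Put $s_i(u)=u^TP_i-c_i$. The direct problem is
$$\mathrm I_G:\qquad \inf\ u^TP_0\quad\text{subject to}\quad s_i(u)\ge0\ \ (i\in I),\qquad u\in G .$$

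The dual problem $\mathrm{II}_G$ is to maximize $z\in R$ subject to the existence of finitely many pairs $(\lambda^j,\tau_j)$, with $\lambda^j\in S$, $\lambda^j\ge0$ and $\tau_j\in\{0,1\}$, having two properties:

(a) each function $a_j(u)=\sum_i\lambda^j_i s_i(u)+\tau_j(z-u^TP_0)$ is independent of $y$;

(b) no $x\in Z^k$ satisfies the system
$$a_j(x)\ge0\quad(\tau_j=0),\qquad a_j(x)>0\quad(\tau_j=1).$$

A feasible $u$ with $u^TP_0<z$ would contradict (b), so weak duality holds. When $k=0$ a single pair suffices. If $\tau=1$, it says that $\sum\lambda_iP_i=P_0$ and $z\le\sum\lambda_ic_i$, which is the dual of [1]. If $\tau=0$, it is a Farkas certificate of inconsistency.

Suppose now that $\{(P_i,c_i):i\in I\}$ is compact. Then the least slack $\sigma(u)=\min_i s_i(u)$ is continuous. Call $A=B\times R^d$ a *lattice flat* if $B$ is the affine hull of a nonempty subset of $Z^k$. Our regularity condition is
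$$\sup_{u\in A}\sigma(u)\ne0\quad\text{for every lattice flat } A\text{ of positive dimension.}\tag{F}$$

For $k=0$ the only lattice flat is $R^n$, and (F) follows from Slater's condition. In general there are countably many lattice flats. Hence, if every $c_i$ is replaced by $c_i+\eta$, condition (F) holds for all but countably many $\eta$.

**Theorem 3** (Extended Dual Theorem over a Group)

Let the coefficient set be compact and let (F) hold. Then for every $P_0$ exactly one of the following occurs:

(i) $\mathrm I_G$ is inconsistent, and one list of pairs with all $\tau_j=0$ makes every $z$ feasible for $\mathrm{II}_G$;

(ii) $\inf \mathrm I_G=-\infty$, and $\mathrm{II}_G$ is inconsistent;

(iii) $\inf\mathrm I_G=\max\mathrm{II}_G$, and this number is finite.

In (i) and (iii), at most $2^k$ pairs suffice, each with at most $d+1$ nonzero entries. In (iii) they involve at most $2^k(d+1)-1$ indices of $I$.

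Three examples show the part played by (F) and the sharpness of the bound.

**Examples:**

(1) Over $R^2$, minimize $u_1$ subject to $u_1\ge-1$ and $tu_1+t^2u_2\ge0$ for $0\le t\le1$. The value is 0. Every finite subsystem admits $u_1=-1$ with $u_2$ large. This is the kind of gap found in [3], and here $\sup\sigma=0$.

(2) Over $Z^2$, minimize $u_1$ subject to
$$(1-t)^2u_1+t^2u_2\ge2t(1-t),\qquad 0\le t\le1 .$$
The constraints say that $u_1,u_2>0$ and $u_1u_2\ge1$, so the value is 1. The integer point $(2,2)$ satisfies all of them strictly. Yet every finite subsystem admits $(0,u_2)$ for large $u_2$, so the dual value is at most 0. Thus Slater's condition is not enough. Condition (F) fails on the line $u_1=0$.

(3) Let $G$ be arbitrary, with $n\ge1$. We adapt the usual example for Hoffman's theorem. Choose $b_0,\dots,b_d\in R^d$ with sum zero, any $d$ of them independent. For $v\in\{0,1\}^k$ put
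$$\delta_v(x)=\sum_{v_l=0}x_l+\sum_{v_l=1}(1-x_l),\qquad g_{vj}(u)=b_j^Ty+(2d+2)\delta_v(x).$$
Each $x\in Z^k$ has $\delta_v(x)\le0$ for some $v$. Summing over $j$ shows that the $g_{vj}$ are never all positive on $\Gamma$.

Given $(v,j)$, take $x=v$ and $b_l^Ty=2$ for $l\ne j$. Then all the functions other than $g_{vj}$ are at least 2, so they all exceed 1 at some point of $G$.

Now maximize one of the functions subject to the others being at least $\gamma$, where $\gamma\in(0,1)$ is chosen so that (F) holds. The value is finite and at most 0. It exceeds 1 if any constraint is removed. Hence all $2^k(d+1)-1$ constraints are needed.

The proof rests on a lemma about strict inequalities. Its passage to the limit follows the same idea as [6] and [17].

**Lemma 1**

Let $M$ be a nonempty compact set of affine functions on $R^k\times R^d$ which are not all positive at any point of $Z^k\times R^d$. Then there are at most $2^k$ functions, each independent of $y$ and each a convex combination of at most $d+1$ members of $M$, which are not all positive at any point of $Z^k$. In particular, some finite subset of $M$ satisfies the hypothesis.

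**Proof:** Let $M'$ be the set of convex combinations of at most $d+1$ members of $M$ that are independent of $y$. It is compact. We first show that each $x\in Z^k$ has $a(x)\le0$ for some $a\in M'$.

Let $N\subset R^{d+1}$ be the convex hull of the points $(\nabla_y a,\,a(x,0))$, $a\in M$. Suppose that $N$ misses the ray $\{0\}\times(-\infty,0]$. Strict separation gives $y$ and $\rho\ge0$ with
$$y^T\nabla_ya+\rho\,a(x,0)>0\qquad(a\in M).$$
By compactness we may increase $\rho$ slightly, and so take $\rho>0$. Then all members of $M$ are positive at $(x,y/\rho)$, which is excluded.

So $N$ meets the ray. Its lowest point on the ray is a boundary point of $N$. Carathéodory's theorem, applied in a supporting hyperplane, expresses this point through at most $d+1$ of the generating points. This gives the required member of $M'$.

For each positive integer $\nu$, choose such a member for each integer point in the ball of radius $\nu$. Apply Doignon's theorem to the ball and the finitely many convex sets $\{a>0\}$. We obtain $2^k$ members of $M'$, with repetitions allowed, which are not all positive at any integer point of the ball.

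Along a subsequence these $2^k$-tuples converge in $M'$. If the limits were all positive at an integer point, so would the approximating tuples be for large $\nu$, which is impossible.

Q. E. D.

**Proof of Theorem 3**

Let $z$ be the value of $\mathrm I_G$. If $z=-\infty$, weak duality gives (ii). If $z$ is finite, put $s_*(u)=z-u^TP_0$ and $H=\{s_*>0\}$. If $z=+\infty$, put $H=R^n$ and omit $s_*$ from what follows. In either case no feasible point of $G$ lies in $H$. The set $H\cap\{\sigma>0\}$ is open, and therefore misses $\Gamma$.

We prove the following by induction on the dimension of a lattice flat $A$.

*There is a finite $J\subset I$ such that no point of $\Gamma\cap A\cap H$ satisfies $s_i\ge0$ for all $i\in J$.*

If $A$ is a point, then $d=0$ and $G=\Gamma$. Either the point is outside $H$ or it violates a constraint, and we are done.

Let $\dim A>0$. Affine coordinates on $B$ identify $\Gamma\cap A$ with some $Z^{k'}\times R^d$, so Lemma 1 may be applied on $A$. By (F) there are two cases.

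Suppose $\sup_A\sigma<0$. Choose $\eta>0$ with $\sigma+\eta<0$ on $A$, and apply Lemma 1 to the functions $s_i+\eta$. Finitely many of them are not all positive at any point of $\Gamma\cap A$. Their indices form the required set.

Suppose $\sup_A\sigma>0$. Apply Lemma 1 on $A$ to the $s_i$ together with $s_*$. Let $a_1,\dots,a_r$ be the resulting combinations, and let $J_0$ be the set of indices of $I$ which they use.

Consider a point $u\in\Gamma\cap A\cap H$ satisfying the constraints in $J_0$. Every $a_j(u)$ is nonnegative, so some $a_j(u)$ is zero. That $a_j$ gives no weight to $s_*$, since $s_*(u)>0$.

Now any $a_j$ giving no weight to $s_*$ satisfies $a_j\ge\sigma$, and so does not vanish identically on $A$. It is also independent of $y$. Its zeros in $\Gamma\cap A$, if there are any, therefore span a lattice flat of smaller dimension. Adjoin to $J_0$ the finite sets supplied by induction for these flats. This completes the induction.

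Take $A=R^n$, with its finite set $J$. Consider the cone of nonnegative vectors $(\lambda,\tau)$, with $\lambda$ supported in $J$, for which
$$a=\sum_{i\in J}\lambda_is_i+\tau s_*$$
is independent of $y$. It is cut from an orthant by $d$ equations. Hence it has finitely many extreme rays, each with at most $d+1$ nonzero entries.

Fix $x\in Z^k$. The system $s_i\ge0$ $(i\in J)$, $s_*>0$ has no solution $y$. By Motzkin's transposition theorem, some vector of the cone has either $a(x)<0$, or $a(x)=0$ and $\tau>0$. Decomposing this vector shows that the same is true of some extreme ray.

Associate with each extreme ray a convex subset of $R^k$: the set $\{a\ge0\}$ if $\tau=0$, and the set $\{a>0\}$ if $\tau>0$. These sets have no common integer point. By Doignon's theorem, at most $2^k$ of them already have none. Scale the corresponding rays so that $\tau\in\{0,1\}$. They satisfy (a) and (b).

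If $z=+\infty$ this is (i). If $z$ is finite, weak duality gives (iii). In the latter case $\mathrm I_G$ is consistent, so some $\tau_j$ equals 1, and at most $2^k(d+1)-1$ entries remain for the constraints.

Q. E. D.

If finitely many constraints confine $x$ to a bounded set, the induction is needed only for flats $\{x\}\times R^d$. Condition (F) may then be restricted to these flats, and is void when $d=0$. The larger flats are what govern unbounded programs.

## The General Dual Theorem

We now drop both compactness and (F). Examples (1) and (2) show that finitely many of the given constraints can no longer suffice. In [1] the system is enlarged by limits of its normalized inequalities. We keep the lower-order terms of those limits as well.

**Definition:** A sequence $i_1,i_2,\dots$ in $I$ is *regular* if, for every $u$, the sign of $s_{i_\nu}(u)$ is eventually constant. Its *limit constraint* is the set
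$$L=\{u:\ s_{i_\nu}(u)\ge0\text{ for all large }\nu\}.$$

Every limit constraint is convex and contains all feasible points. It is unchanged on passing to a subsequence. When $I$ is finite, the limit constraints are thus exactly the given ones. In general they have the familiar finite description of lexicographic half-spaces [18].

**Lemma 2**

Every sequence in $I$ has a regular subsequence. For every limit constraint $L$ there are affine functions $\ell_1,\dots,\ell_r$, with $r\le n+1$, such that $u\in L$ if and only if $(\ell_1(u),\dots,\ell_r(u))$ is zero or has its first nonzero entry positive.

**Proof:** Regard the $s_i$ as linear forms on $W=R^{n+1}$, evaluated at $(u,1)$. If infinitely many terms vanish on $W$, pass to those terms and stop. Otherwise normalize the nonzero restrictions to $W$ and pass to a subsequence converging to a nonzero form $\ell$. Off the kernel of $\ell$, the eventual sign on $W$ is that of $\ell$. Record an extension of $\ell$ to $R^{n+1}$, replace $W$ by the kernel, and repeat. At most $n+1$ forms are recorded.

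Q. E. D.

In Example (2), any sequence of positive $t$ tending to 0 has the limit constraint $u_1>0$. Over $Z^2$ this one constraint gives the correct value 1.

**Theorem 4** (General Dual Theorem)

Let $G$ be any subgroup of $R^n$, $n\ge1$, and let the data of $\mathrm I_G$ be arbitrary. Then, in the extended real numbers,
$$\inf\mathrm I_G=\max_{\substack{L_1,\dots,L_r\\ r\le h(G)}}\ \inf\{u^TP_0:\ u\in G\cap L_1\cap\dots\cap L_r\},$$
where the $L_j$ range over limit constraints. If the value is finite, $r\le h(G)-1$ suffices. Here $h(G)\le(C\log^3 2n)^n$ for every $G$, and $h(G)=2^k(d+1)$ when $G=Z^k\times R^d$.

**Proof:** Each problem on the right is a relaxation of $\mathrm I_G$. This settles the case in which the value $z$ is $-\infty$. Otherwise define $s_*$ and $H$ as in the proof of Theorem 3.

We show, by induction on the dimension of an arbitrary affine subspace $A$, that finitely many limit constraints have no common point in $G\cap A\cap H$. We may assume that $G\cap A$ is nonempty and has affine hull $A$. If $A$ is a point of $H$, it violates a given constraint. If it is a point outside $H$, there is nothing to prove.

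Let $\dim A>0$, and fix a norm on the affine functions on $A$. Normalize those restrictions $s_i|_A$ which are not identically zero, and let $M$ be the closure of the resulting set. Adjoin $s_*|_A$ when $z$ is finite. The enlarged set is compact. It is also nonempty, since otherwise $z=+\infty$ although every point of $G\cap A$ is feasible.

The points at which all these functions are positive form an open subset of $A$. They are feasible for the inequalities and lie in $H$. This open set therefore misses $G\cap A$, and hence its closure. In suitable affine coordinates on $A$, that closure has the form $Z^{k'}\times R^{d'}$. By Lemma 1 there are $b_1,\dots,b_q\in M$ which are not all positive at any point of $G\cap A\cap H$.

Each $b_j$ is a limit of normalized restrictions along some sequence in $I$. By Lemma 2 we may take the sequence to be regular. Its limit constraint $L_j$ satisfies $L_j\cap A\subset\{b_j\ge0\}$. Consequently
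$$G\cap A\cap H\cap L_1\cap\dots\cap L_q\ \subset\ \bigcup_{j=1}^q\{u\in A:b_j(u)=0\}.$$
Since $b_j$ has norm 1, each set on the right is empty or is an affine subspace of smaller dimension. Adjoining the limit constraints supplied for these subspaces completes the induction.

Take $A=R^n$. We have a finite family of convex sets, consisting of $H$ and limit constraints, with no common point in $G$. By Theorem 1, $h(G)$ is finite, and at most $h(G)$ members of the family already have no common point in $G$. The limit constraints among them give a relaxation of value at least $z$, and hence exactly $z$.

If $z$ is finite, the limit constraints have a common feasible point in $G$. Then $H$ must be one of the selected members, which leaves at most $h(G)-1$ limit constraints.

Q. E. D.

The programs of Theorem 2 are finite, so their limit constraints are the given constraints. Thus $2^n-1$ constraints suffice over every group for compact data satisfying (F), while without (F) the number needed can be larger by a factor exponential in $n$.

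## APPENDIX

### A. THE THEOREMS OF DOIGNON AND HOFFMAN

Doignon's theorem [10] states that $h(Z^k)=2^k$. Hoffman's theorem [11], for which see also Averkov and Weismantel [19], states that $h(Z^k\times R^d)=2^k(d+1)$. Both concern finite families of arbitrary convex sets, which need not be closed or bounded.

### B. LATTICE-FREE BODIES (THE REIS–ROTHVOSS THEOREM)

For a compact convex set $K\subset R^k$ with nonempty interior, let $\mu(K)$ be the least $\mu$ such that $Z^k+\mu K=R^k$.

**Theorem** (Reis and Rothvoss [20]): There is an absolute constant $C_0\ge1$ with the following property. For every such $K$ there is an orthogonal projection $\pi$ onto a subspace of some dimension $r\ge1$, for which $\pi Z^k$ is a lattice and
$$\mu(K)\le C_0\log^3(2k)\left(\frac{\det\pi Z^k}{\operatorname{vol}_r\pi K}\right)^{1/r}.$$

We use it through the following consequence, with $C_1=2C_0$. The counting argument is the standard one used in integer programming by Dadush [21] and in [20].

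**Lemma:** If the interior of $K$ contains no integer point, then for some $1\le r\le k$ the set $K\cap Z^k$ is covered by at most $(C_1\log^3 2k)^r$ affine subspaces of dimension $k-r$.

**Proof:** Put $\mu=\mu(K)$. Every translate of $\mu K$ contains an integer point. If $\mu<1$, some translate lies in the interior of $K$. Hence $\mu\ge1$, and $K$ lies in a translate of $\mu K$.

Take $\pi$ from the theorem, and put $\Lambda=\pi Z^k$ and $K'=\pi(\mu K)$. Then
$$\operatorname{vol}_rK'\le(C_0\log^3 2k)^r\det\Lambda .$$
The translates of $K'$ by $\Lambda$ cover the subspace, so $K'$ contains a measurable fundamental domain $E$ of $\Lambda$. The sets $p+E$, for $p\in\Lambda\cap\pi K$, are disjoint and lie in one translate of $2K'$. Comparing volumes gives
$$|\Lambda\cap\pi K|\le(2C_0\log^3 2k)^r .$$
The fibers of $\pi$ over these points are the required subspaces.

Q. E. D.

## BIBLIOGRAPHY

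[1] Charnes, A., W. W. Cooper and K. Kortanek, "Duality in Semi-Infinite Programs and Some Works of Haar and Carathéodory," O.N.R. Research Memorandum No. 55, Northwestern University, 1962.

[2] Haar, A., "Über lineare Ungleichungen," Acta Sci. Math. (Szeged) 2, 1924.

[3] Duffin, R. J., and L. A. Karlovitz, "An Infinite Linear Program with a Duality Gap," Management Sci. 12, 1965.

[4] Charnes, A., W. W. Cooper and K. Kortanek, "On Representations of Semi-Infinite Programs Which Have No Duality Gaps," Management Sci. 12, 1965.

[5] Duffin, R. J., R. G. Jeroslow and L. A. Karlovitz, "Duality in Semi-Infinite Linear Programming," Lecture Notes in Econom. and Math. Systems 215, Springer, 1983.

[6] Borwein, J. M., "Direct Theorems in Semi-Infinite Convex Programming," Math. Programming 21, 1981.

[7] Blair, C. E., "A Note on Infinite Systems of Linear Inequalities in $R^n$," J. Math. Anal. Appl. 48, 1974.

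[8] Kortanek, K. O., "Constructing a Perfect Duality in Infinite Programming," Appl. Math. Optim. 3, 1977.

[9] Basu, A., K. Martin and C. T. Ryan, "Projection: A Unified Approach to Semi-Infinite Linear Programs and Duality in Convex Programming," Math. Oper. Res. 40, 2015; arXiv:1304.3030.

[10] Doignon, J.-P., "Convexity in Cristallographical Lattices," J. Geometry 3, 1973.

[11] Hoffman, A. J., "Binding Constraints and Helly Numbers," Ann. New York Acad. Sci. 319, 1979.

[12] Baes, M., T. Oertel and R. Weismantel, "Duality for Mixed-Integer Convex Minimization," Math. Programming 158, 2016; arXiv:1412.2515.

[13] Basu, A., M. Conforti, G. Cornuéjols, R. Weismantel and S. Weltge, "Optimality Certificates for Convex Minimization and Helly Numbers," Oper. Res. Letters 45, 2017.

[14] Morán, D. A., S. S. Dey and J. P. Vielma, "A Strong Dual for Conic Mixed-Integer Programs," SIAM J. Optim. 22, 2012.

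[15] Kocuk, B., and D. A. Morán, "On Subadditive Duality for Conic Mixed-Integer Programs," SIAM J. Optim. 29, 2019; arXiv:1808.10419.

[16] De Loera, J. A., R. N. La Haye, D. Oliveros and E. Roldán-Pensado, "Helly Numbers of Algebraic Subsets of $R^d$ and an Extension of Doignon's Theorem," Adv. Geom. 17, 2017.

[17] Averkov, G., "On Maximal S-Free Sets and the Helly Number for the Family of S-Convex Sets," SIAM J. Discrete Math. 27, 2013.

[18] Martínez-Legaz, J.-E., and I. Singer, "The Structure of Hemispaces in $R^n$," Linear Algebra Appl. 110, 1988.

[19] Averkov, G., and R. Weismantel, "Transversal Numbers over Subsets of Linear Spaces," Adv. Geom. 12, 2012.

[20] Reis, V., and T. Rothvoss, "The Subspace Flatness Conjecture and Faster Integer Programming," Proc. 64th IEEE Symp. Foundations of Computer Science, 2023.

[21] Dadush, D., *Integer Programming, Lattice Algorithms, and Deterministic Volume Estimation*, Ph.D. thesis, Georgia Institute of Technology, 2012.
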